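# Detecting Nonexistence of Minimal Graphs over Smooth Planar Domains by Boundary-Fitted Newton Multilevel FEM

Claude

*Autonomous unpublished manuscript*

**Contents**

1 Introduction
2 Energy Asymptotics with and without a Solution
  2.1 The generalized solution
  2.2 Orders of convergence
3 Newton–Galerkin Detection of Nonexistence
  3.1 Damping factors
  3.2 Finite solvability tests
4 Illustrative Examples
Conclusion
References

## Abstract

We study linear finite elements for the Dirichlet problem of the minimal surface equation on a smooth, possibly nonconvex planar domain with $C^4$ boundary data $\varphi$. The meshes are uniform refinements of a coarse grid with a layer of elements parallel to the boundary. Every discrete problem has a solution, while the continuous problem may have none. We prove that the error of the discrete minimal area is
$$\frac h2\int_{\partial\Omega}|\kappa|\,|u-\varphi|+o(h),$$
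where $u$ is the generalized solution and $\kappa$ is the boundary curvature. This error is $O(h^2)$ if and only if a Lipschitz solution exists, and of exact order $h$ if and only if no solution exists. For the remaining *critical* data, which form a closed nowhere dense set, it lies between $ch^{7/4}$ and $Ch^{3/2}$.

For noncritical data, consider the first Newton step after a discrete solution has been transferred to the next mesh. The largest damping factor accepted by the monotonicity test of Deuflhard and Weiser tends to 1 if a solution exists, and to 0 otherwise. We also give two finite tests that decide solvability for all noncritical data. Their constants depend only on the domain, the coarse grid and a bound for the data, but are not explicit.

**Key words.** minimal surfaces, nonexistence, damped Newton methods, multilevel methods, finite element methods

**AMS subject classification.** 35J93, 49M15, 49Q05, 65N15, 65N30

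## 1 Introduction

The Dirichlet problem for the minimal surface equation is a strictly convex minimization problem whose natural space $W^{1,1}$ is not reflexive. On every smooth nonconvex planar domain there are smooth boundary data for which it has *no solution* (JENKINS AND SERRIN [11]). Sufficient conditions for existence require small data (see WILLIAMS [17]). A finite element discretization, in contrast, is always solvable. Can the computation tell whether the continuous problem has a solution?

DEUFLHARD AND WEISER [5] met this question in their last numerical experiment. They applied a damped Newton multilevel method to a minimal surface problem without solution. On each fixed mesh the damping factors returned to 1, but with refinement built into the iteration they became very small. This was read as a signal of nonexistence. Their convergence theory assumes reflexivity and does not cover the observation.

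The classical error estimates of JOHNSON AND THOMÉE [12] and RANNACHER [15] assume a regular solution. Convergence to generalized solutions was studied by JOURON [13], and conditional a posteriori estimates are due to FIERRO AND VEESER [6]. For the related total variation functional, mollification and interpolation give an energy error $O(h^{1/2})$ [2, Chapter 10]. The recent analysis of damping in adaptive Newton methods [4] concerns problems that have a solution. We know of no earlier theorem that characterizes nonexistence by discrete energies or damping factors. We prove such theorems for smooth planar domains, $C^4$ data, and uniformly refined meshes with layers parallel to the boundary. All integrals are assumed to be evaluated exactly.

In Section 2 we show that the unit normal of the generalized solution is Lipschitz continuous in arc length and in the *square root* of the distance to the boundary. This builds on the regularity theory of SIMON [16], LAU AND LIN [14] and BOURNI [3]. It yields the leading term of the energy error and three separated ranges of convergence orders. Section 3 derives the limits of the damping factors and the finite solvability tests. It also shows that mesh width of order $s^4$ suffices to distinguish solvable data from data at distance $s$ from all solvable data. Section 4 gives explicit examples that attain the critical orders.

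## 2 Energy Asymptotics with and without a Solution

Let $\Omega\subset\mathbb R^2$ be a bounded connected domain of class $C^\infty$. Near $\partial\Omega$ we use arc length $y$ and the distance $\rho$ to the boundary as coordinates. Then
$$dx=m\,dy\,d\rho,\qquad m=1-\kappa(y)\rho,$$
where the curvature $\kappa$ is positive on convex arcs. Fix $\rho_0\le1$ such that the coordinates are valid, with $\frac12\le m\le\frac32$, for $\rho\le3\rho_0$. The *collar* is the set $\{\rho<2\rho_0\}$. The symbol $\iint$ denotes integration with respect to $dy\,d\rho$.

Let $\|\varphi\|_{C^4(\partial\Omega)}\le B$. We extend $\varphi$ to $\Omega$ by a fixed cutoff in $\rho$ that equals 1 on the collar. A function is *admissible* if it is Lipschitz and equals $\varphi$ on $\partial\Omega$. Put
$$W_v=\sqrt{1+|\nabla v|^2},\qquad f(v)=\int_\Omega W_v\,dx,\qquad E(v)=f(v)-f^*,$$
where $f^*$ is the infimum of $f$ over admissible functions.

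The coarse grid is chosen as follows. Along each boundary component, the strip $0\le\rho\le\rho_0$ of the $(y,\rho)$-plane is divided into congruent rectangles of height $\rho_0$, which are cut by parallel diagonals. The rest of $\Omega$ is covered by curved triangles. These are images of a reference triangle under $C^2$ diffeomorphisms, and all parametrizations match along common edges.

After $\ell$ regular refinements we have $h=2^{-\ell}\rho_0$. Let $X_h$ consist of the continuous functions that vanish on $\partial\Omega$ and are piecewise linear in the parameter coordinates. Each triangle in a layer $L_i=\{ih<\rho<(i+1)h\}$ of the strip has one *normal edge* ($y$ constant) and one *tangential edge* ($\rho$ constant). Let $u_h$ be the minimizer of $f$ on $\varphi+X_h$, and write
$$f_h=f(u_h),\qquad E_h=f_h-f^*.$$
Unless stated otherwise, positive constants $c,C$ depend only on $\Omega$, the coarse grid and $B$. Terms written with $o(\cdot)$ refer to fixed $\varphi$.

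### 2.1 The generalized solution

We use the following known results.

**(K1)** ([10, Chapters 13–15], [9, Chapters 14, 16].) The relaxed functional $f(v)+\int_{\partial\Omega}|v-\varphi|$ has minimum $f^*$ and a unique minimizer $u\in W^{1,1}(\Omega)\cap C^\infty(\Omega)$. Minimizing sequences converge to $u$ in $L^1$. The map $\varphi\mapsto u$ is monotone and commutes with adding constants. On compact subsets of $\Omega$, the derivatives of $u$ are bounded in terms of $B$. Near a compact arc with $\kappa>0$, the data are attained and $\nabla u$ is bounded in terms of $B$. Any solution of the Dirichlet problem in $W^{1,1}(\Omega)$ or in $C^2(\Omega)\cap C(\overline\Omega)$ equals $u$.

We write $U=u-\varphi$, denote its trace by $J$, and define
$$\Lambda=\int_{\partial\Omega}|\kappa|\,|J|\,dy=-\int_{\partial\Omega}\kappa\,|J|\,dy .$$

**(K2)** ([16].) The function $J$ is locally Lipschitz on $\{\kappa<0\}$.

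**(K3)** ([3].) Add to the graph of $u$ the vertical *wall* between $\varphi$ and $\varphi+J$ on the cylinder $\partial\Omega\times\mathbb R$. The resulting multiplicity one current minimizes area in $\overline\Omega\times\mathbb R$, with boundary $\Gamma=\operatorname{graph}\varphi|_{\partial\Omega}$. For $C^{1,\alpha}$ data, $0<\alpha<1$, its support $\Sigma$ is a $C^{1,\alpha}$ surface with boundary $\Gamma$.

We call $\varphi$ *solvable* if $J=0$ almost everywhere, and *unsolvable* otherwise. Solvable data are *regular* if $\nabla u$ is bounded, and *critical* otherwise.

Let $n_v=(\nabla v,1)/W_v$. In the collar we use components in the moving frame, so that
$$n_v=N_v/|N_v|,\qquad N_v=(v_y,\,mv_\rho,\,m),\qquad |N_v|=mW_v .$$
Finally, put $n=n_u=(n_1,n_2,\theta)$, where $\theta=1/W_u$, and $e_2=(0,1,0)$.

**Lemma 2.1** *In the collar,*
$$|\partial_yn|\le C,\qquad|\partial_\rho n|\le C\min(W_u,\rho^{-1/2}),\qquad|U_y|\le C\sqrt\rho\,W_u. \tag{2.1}$$
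*In particular, $n$ is Lipschitz in $(y,\sqrt\rho)$ up to the boundary. Moreover,*
$$n(y,0)=(\operatorname{sgn}J(y))\,e_2\quad\text{almost everywhere on }\{J\ne0\}. \tag{2.2}$$
*The datum is solvable if and only if $\Lambda=0$. In that case $u\in C(\overline\Omega)$, and $\theta_0=\theta(\cdot,0)$ satisfies*
$$\|\theta_0\|_{C^2}\le C,\qquad c(\theta_0+\sqrt\rho)\le\theta\le C(\theta_0+\sqrt\rho). \tag{2.3}$$
*For regular data, $u\in C^3(\overline\Omega)$.*

**Proof.** *Charts.* A *steep chart* is a representation of a piece of $\Sigma$ as
$$\rho=w(y,z),\qquad z=\pm(x_3-\varphi(y)),$$
over the intersection of a disc with $\{z\ge0\}$, with $w=0$ on $z=0$. By (K3), $w$ minimizes
$$\int\sqrt{(1-\kappa w)^2(1+w_z^2)+(w_y\mp\varphi'w_z)^2}\,dy\,dz$$
subject to $w\ge0$. This is an obstacle problem. Hence $w\in W^{2,p}$ for all finite $p$, and
$$a_{ij}\partial_{ij}w=b\,\mathbf 1_{\{w>0\}}. \tag{2.4}$$
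Here the elliptic matrix $(a_{ij})$ and $b$ depend on $(y,w,\nabla w)$, and $b=-\kappa$ where $w$ and $\nabla w$ vanish. At points of $\Sigma\setminus\Gamma$ on the cylinder, $\Sigma$ is tangent to the cylinder and has a steep chart. Thus its mean curvature is bounded by $\max|\kappa|$.

The $C^{1,\alpha}$ bounds for $\Sigma$ are uniform in $\varphi$. Indeed, every sequence of data bounded by $B$ has a subsequence converging in $C^3$. The corresponding currents and their areas converge, so the area measures converge. By (K3), the limit has area ratios close to 1 in small interior balls and close to $\frac12$ in small balls centered on its boundary. Allard's interior and boundary regularity theorems [1] give uniform $C^{1,\alpha}$ charts along the subsequence.

Consequently, every point of $\Sigma$ at which $\rho$ and $\theta$ are sufficiently small is the center of a steep chart of fixed radius. Near $\Gamma$, this holds because the tangent plane almost contains both the vertical direction and the tangent of $\Gamma$. Away from $\Gamma$, it follows from $\rho\ge0$ on $\Sigma$. Near all other points, $u$ has bounded gradient and attains the data wherever the chart meets the boundary. There (2.1) follows from Schauder estimates.

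*Estimates in a steep chart.* We have $\|w\|_{C^{1,1}}\le C$ on a smaller disc (cf. [8]). To recall the reason, let $Z=\{w=0,\nabla w=0\}$. The interior and boundary Harnack inequalities for (2.4) give $w\le C\operatorname{dist}(\cdot,Z)^2$. Rescaled Schauder estimates outside $Z$ then bound $D^2w$.

Since $w(\cdot,z)\ge0$, it follows that $|w_y|\le C\sqrt w$. Where $w>0$, the quantity $|w_z|$ is comparable to $\theta$, and $|U_y|=|w_y/w_z|$. This proves the last bound in (2.1). The chain rule gives
$$|\partial_\rho n|\le C\Big(1+\frac{|\nabla w_z|}{|w_z|}\Big)\le CW_u,\qquad|\partial_yn|\le C+|w_y|\,|\partial_\rho n|.$$
It remains to show that $|\nabla w_z|\le C|w_z|/\sqrt\rho$. If $z\le c\sqrt\rho$ with small $c$, then
$$\rho=w\le z|w_z|+Cz^2 \tag{2.5}$$
implies $|w_z|\ge c\sqrt\rho$, which suffices. Otherwise, a disc of radius $c\sqrt\rho$ about the point lies in $\{w>0\}$. There $w_z$ has one sign. It solves a homogeneous linear elliptic equation with bounded coefficients, obtained by differentiating (2.4). Harnack's inequality and the interior gradient estimate prove the claim.

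*The boundary condition.* The field $\sigma=\nabla u/W_u$ is divergence free and continuous on $\overline\Omega$. Hence
$$\int_\Omega\sigma\cdot\nabla\phi\,dx=-\int_{\partial\Omega}n_2\,\phi\,dy\qquad(\phi\in W^{1,1}(\Omega)). \tag{2.6}$$
The first variation of the relaxed functional now gives $n_2=\operatorname{sgn}J$ on $\{J\ne0\}$. This is (2.2).

*Solvable data.* Clearly $J=0$ implies $\Lambda=0$. Conversely, let $\Lambda=0$. Then $b=0$ almost everywhere on the wall, so the indicator in (2.4) may be dropped. Thus $\Sigma$ is a minimal surface with uniform $C^{3,\alpha}$ bounds up to $\Gamma$. This bounds $\theta_0$ in $C^2$ and proves the last assertion of the lemma.

On $\Sigma$, the function $\theta\ge0$ solves the Jacobi equation and has integral $|\Omega|$. The surface is connected, has bounded area, and has charts of uniform size. Harnack's inequality and Hopf's lemma therefore give $\theta\ge c\operatorname{dist}(\cdot,\Gamma)$. In particular, $\Sigma$ meets the cylinder only in $\Gamma$, so $u$ attains $\varphi$ continuously. With (2.5) we obtain $\theta\ge c\sqrt\rho$. Since $|\theta-\theta_0|\le C\sqrt\rho$, (2.3) follows. ∎

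The square root behavior at concave boundary points goes back to [14]. For our purposes it matters that (2.1) holds along the whole boundary, uniformly in the data.

Let $v$ be admissible. Equations (2.2) and (2.6), with $\phi=v-u$, show that $\int W_v\,n_v\cdot n\,dx=f^*$. Therefore
$$E(v)=\frac12\int_\Omega W_v\,|n_v-n|^2\,dx. \tag{2.7}$$
This geometric error is also the quantity estimated in [6]. Its density with respect to $dy\,d\rho$ is $D(x,N_v)$, where
$$D(x,N)=|N|-n(x)\cdot N .$$
The function $D(x,\cdot)$ is subadditive, positively homogeneous and 2-Lipschitz. From $2M|N|\le|N|^2+M^2$ we get
$$D(x,N)\le\frac{|N-Mn(x)|^2}{2M}\qquad(M>0). \tag{2.8}$$

For $v=\varphi+V$ we write $N_v=A(x)(V_y,V_\rho,1)$, with $A(x)\xi=(\xi_1+\varphi'\xi_3,\,m\xi_2,\,m\xi_3)$. Then
$$(U_y,U_\rho,1)=|N_u|\,p,\qquad p=A^{-1}n, \tag{2.9}$$
and $p$ satisfies the same derivative bounds as $n$.

### 2.2 Orders of convergence

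We first treat solvable data, for which nodal interpolation is sufficient.

**Theorem 2.2** *For solvable data,*
$$E_h\le Ch^2\int_{\partial\Omega}\frac{dy}{\theta_0+\sqrt h}\le Ch^{3/2}. \tag{2.10}$$
*The same bounds hold for $E(\varphi+V)$, where $V\in X_h$ interpolates $U$. For critical data, $E_h\ge ch^{7/4}$.*

**Proof.** Put $v=\varphi+V$. Triangles outside the strip contribute $O(h^2)$ to (2.7).

Let $T\subset L_i$ have its normal edge at $y=y_T$, and let $M$ be the mean of $|N_u|$ over this edge. By (2.3), $M$ is comparable to
$$W_T=\big(\theta_0(y_T)+\sqrt{(i+1)h}\,\big)^{-1}.$$
The mean of $U_\rho$ over the normal edge is $V_\rho$. Likewise, $V_y$ is the mean of $U_y$ over the tangential edge, or zero if that edge lies on $\partial\Omega$.

Let $i\ge1$. Then $W_u$ is comparable to $W_T$ on $T$, and $|\nabla p|\le CW_T$. Since $U_y=p_1/p_3$ is bounded by (2.1) and (2.3), we also have $|\nabla U_y|\le CW_T^2$. Averaging (2.9) over the normal edge gives
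$$|N_v-Mn|\le ChW_T^2\quad\text{on }T.$$
For $i=0$ we use $\operatorname{osc}_Tp\le C\sqrt h$ and $|U_y|\le C\sqrt h\,W_T$, and obtain $|N_v-Mn|\le C\sqrt h\,W_T$.

By (2.8), the error density is at most $Ch^2W_T^3$ for $i\ge1$ and at most $ChW_T$ for $i=0$. Summation gives (2.10), because
$$\int_h^\infty(\theta_0+\sqrt\rho)^{-3}\,d\rho\le\frac2{\theta_0+\sqrt h}.$$

Now let $\varphi$ be critical. Then $\theta_0(y_0)=0$ for some $y_0$. Since $\theta_0\ge0$ is bounded in $C^2$, we have $\theta_0(y)\le C|y-y_0|^2$. Let $T\subset L_0$ lie over the arc $|y-y_0|\le ch^{1/4}$, with $c$ small. By (2.3), there is a number $a$ comparable to $\sqrt h$ such that $\theta\le a$ on a fixed fraction of $T$ and $\theta\ge4a$ on another fixed fraction.

The function $\vartheta=1/W_{u_h}$ varies on $T$ by a factor $1+O(h)$. For small $h$, either $\vartheta\ge2a$ throughout $T$ or $\vartheta\le3a$ throughout $T$. In both cases $(\vartheta-\theta)^2/\vartheta\ge a/3$ on a fixed fraction of $T$. Hence (2.7) gives
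$$E_h\ge c\,h^{1/4}\cdot h\cdot h^{1/2}.$$
The remaining values of $h$ are covered by $E_h\ge E_{h/2}$. ∎

For unsolvable data, (2.3) is no longer available, and $J$ need not be continuous at zeros of $\kappa$. We therefore smooth $U$ in the variables $(y,\sqrt\rho)$ before interpolating. For the matching lower bound we move the field $n$ inward by one layer.

**Theorem 2.3** *For all data, $E_h\le Ch$ and*
$$E_h=\tfrac12\Lambda h+o(h). \tag{2.11}$$

**Proof.** We may assume that $h$ is small, since $E_h\le f(\varphi)\le C$.

*Step 1: a trial function.* Put $r=\sqrt\rho$. On each boundary component, let $\hat U(y,r)=U(y,r^2)$ for $0<r<\sqrt{2\rho_0}$. Extend it periodically in $y$ and by zero in $r$. In Steps 1–3, convolutions and distances refer to the $(y,r)$-plane. Fix $\beta\in(0,1]$ and set
$$t=\beta\sqrt h,\qquad k(y,r)=(2t)^{-2}e^{-(|y|+|r|)/t},\qquad U^t=k*\hat U.$$
Let $V\in X_h$ interpolate $U^t$ at the interior nodes with $\rho\le\rho_0/2$, and $U$ at the nodes outside the strip. In between, blend the two with a fixed smooth cutoff. Put $v=\varphi+V$.

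Fix $R\in(0,\rho_0/4]$. On triangles in $\{\rho\ge R\}$, interior regularity and the evenness of $k$ give $|\nabla(v-u)|\le C_Rh$. These triangles contribute at most $C_Rh^2$. On the remaining triangles, the truncation at $r=\sqrt{2\rho_0}$ changes the formulas below by $O(e^{-c/t})$. We omit these terms, which is harmless because $D$ is Lipschitz.

*Step 2: the estimate on one triangle.* For a remaining triangle $T\subset L_i$, put
$$I=\big(\sqrt{ih},\sqrt{(i+1)h}\big)\ \text{ if }i\ge1,\qquad I=(-\infty,\sqrt h)\ \text{ if }i=0,$$
and define
$$K_T(x')=\frac1h\int_Ik\big((y_T,r)-x'\big)\,dr,\qquad\langle g\rangle=\iint_{\rm collar}K_T\,g .$$
Since $\hat U$ jumps by $J$ at $r=0$, we have on $T$
$$V_\rho=\langle U_\rho\rangle+J_T,\qquad J_T=\int K_T(y',0)J(y')\,dy'. \tag{2.12}$$
Since $d\rho=2r\,dr$ and $k*(2r_+)=2r_++te^{-|r|/t}$, we also have
$$\langle1\rangle=1+d_i,\qquad d_i\ge0,\qquad\sum_ihd_i\le2t^2. \tag{2.13}$$
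Let $\omega_T=1+\operatorname{dist}(\cdot,T)/\sqrt h$, $M=\langle|N_u|\rangle$ and $M'=\langle\omega_T|N_u|\rangle$. We claim that
$$|V_y-\langle U_y\rangle|\le C_\beta\sqrt h\,M'. \tag{2.14}$$

Put $P=k*|\hat U_y|$. The choice of $k$ gives
$$|U^t_y|\le P,\qquad|\nabla U^t_y|+|\nabla P|\le CP/t.$$
The last bound in (2.1) reads $|\hat U_y|\,dr\le C|N_u|\,d\rho$. Therefore $\int_IP(y_T,r)\,dr\le ChM$. Let $l$ be the length of $I\cap(0,\infty)$. The diameter of $T$ is at most $Cl\le Ct/\beta$, so the values of $P$ on $T$ are comparable. It follows that
$$\max_TP\le C_\beta\,hM/l,\qquad\operatorname{osc}_TU^t_y\le C_\beta\sqrt h\,M.$$

For $i\ge1$, both $V_y$ and $h^{-1}\int_I2r\,U^t_y(y_T,r)\,dr$ are means of $U^t_y$ over edges of $T$. Moving the factor $2r$ inside the convolution turns the second mean into $\langle U_y\rangle$, with an error of at most $C\sqrt h\,M'$. For $i=0$ we have $l=\sqrt h$, so $|V_y|\le C_\beta\sqrt h\,M$, while $|\langle U_y\rangle|\le C\sqrt h\,M'$ by (2.1). This proves (2.14).

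Since $p$ is Lipschitz in $(y,r)$, equations (2.9) and (2.12)–(2.14) give, for $x\in T$,
$$N_v(x)=Mn(x)+O(C_\beta\sqrt h\,M')+mJ_Te_2+O(d_i).$$
We apply subadditivity, (2.8) and the inequality $M'^2\le M\langle\omega_T^2|N_u|\rangle$. The result is
$$D(x,N_v)\le C_\beta h\,\langle\omega_T^2|N_u|\rangle+mD(x,J_Te_2)+Cd_i. \tag{2.15}$$

*Step 3: summation.* Let $|T|=\iint_T1$. The sum $\sum_T|T|K_T\omega_T^2$ is bounded by a Riemann sum for $\int k(x)(1+|x|/\sqrt h)^2\,dx\le C$. Up to exponentially small terms, the first term of (2.15) therefore contributes at most $C_\beta h\int_{\{\rho<2R\}}W_u\,dx$. The last term contributes at most $C\beta^2h$.

For the middle term, (2.2) gives
$$D(x,J_Te_2)\le\frac12\int K_T(y',0)\,|J(y')|\,|n(x)-n(y',0)|^2\,dy',$$
where $|n(x)-n(y',0)|\le C(|y-y'|+\sqrt\rho)$. Its total contribution is at most $Ch$. Taking $\beta=1$ and $R=\rho_0/4$ proves $E_h\le Ch$.

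We now estimate the middle term more precisely. The layers with $i\ge1$ contribute at most $Che^{-1/\beta}\le C\beta h$. For $(y,\rho)\in T\subset L_0$,
$$K_T(y',0)\le\frac{1+Ch/t}{2th}\,e^{-|y-y'|/t}.$$
Replacing $n(y,\rho)$ by $n(y',\rho)$ costs $C(t\sqrt h+t^2)\le C\beta h$ in total. What remains is at most
$$\frac{1+o(1)}h\int_0^h\!\int_{\partial\Omega}J(y)\big(n_2(y,0)-n_2(y,\rho)\big)\,dy\,d\rho. \tag{2.16}$$
The equation $\operatorname{div}\sigma=0$ reads $m\,\partial_\rho n_2=\kappa n_2-\partial_yn_1$. By (2.1), $\partial_yn_1(\cdot,\rho)$ converges weakly-$*$ in $L^\infty$ to $\partial_yn_1(\cdot,0)$. This limit vanishes almost everywhere on $\{J\ne0\}$, because $n_1(\cdot,0)$ does. Hence the inner integral in (2.16) equals $\Lambda\rho+o(\rho)$. Altogether,
$$\limsup_{h\to0}\frac{E_h}h\le\frac\Lambda2+C\beta+C_\beta\int_{\{\rho<2R\}}W_u\,dx.$$
Letting $R\to0$ and then $\beta\to0$ gives the upper bound in (2.11).

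*Step 4: the lower bound.* By (K2), the set $G=\{\kappa<0,\ J\ne0\}$ is open. Fix $\chi\in C_c^\infty(G)$ with $0\le\chi\le1$. For small $R$, let $\zeta(\rho)$ equal 1 for $\rho\le R^2$, vanish for $\rho\ge R$, and be linear in $\log\rho$ in between. For $h\le R^2$ put
$$\tilde\rho=(\rho-h\chi\zeta)_+,\qquad q=\frac{m(y,\tilde\rho)}{m(y,\rho)}=1-\frac{|\kappa|}m\min(\rho,h\chi\zeta),$$
and define
$$\tilde n=\big(\tilde\rho_\rho\,n_1,\ \ qn_2-\tilde\rho_y\,n_1/m,\ \ q\,\tilde\rho_\rho\,\theta\big),$$
with $n$ evaluated at $(y,\tilde\rho)$. Outside the collar let $\tilde n=n$.

The first two components arise by replacing a local stream function $\Psi(y,\rho)$ of $\sigma$ by $\Psi(y,\tilde\rho)$. The difference of these functions is Lipschitz and vanishes on $\partial\Omega$, so its curl is orthogonal to all gradients. The integral of the third component is unchanged, by substitution. Thus $\int W_v\,n_v\cdot\tilde n\,dx=f^*$ for admissible $v$, and
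$$E(v)=\frac12\int_\Omega W_v\big(|n_v-\tilde n|^2+1-|\tilde n|^2\big)\,dx. \tag{2.17}$$
Over $G$ we have $n_1^2+\theta^2\le C\rho$ by (2.1) and (2.2). For $\rho\le R$ and small $h$ this gives
$$|\tilde n|^2\le q^2+Ch\big(\rho|\zeta'|+\rho+\sqrt\rho\,|\chi'|\big).$$
Consequently,
$$\tfrac12(1-|\tilde n|^2)\ge g\,\min(\rho,h)\,\mathbf 1_{\{\rho<R^2\}}-\eta(R)h,\qquad g=|\kappa|\chi,$$
where $\eta(R)\to0$ as $R\to0$ for fixed $\chi$.

Now take $v=u_h=\varphi+V$, and put
$$a_h=\iint_{L_0}g|V_\rho|,\qquad b_h=\iint_{\{h<\rho<R^2\}}g|V_\rho|.$$
Each normal edge in $L_0$ belongs to two triangles of equal area in the $(y,\rho)$-plane. On them $V_\rho$ has the same value, and $\rho$ has the means $h/3$ and $2h/3$. Hence $\iint_{L_0}g\rho|V_\rho|=\frac h2a_h+o(h)$. Since $|N_v|\ge|V_\rho|$ over $G$, (2.17) yields
$$\frac{E_h}h\ge\frac1{2h}\int_\Omega W_v|n_v-\tilde n|^2dx+\frac{b_h}2+\frac{a_h+b_h}2-C\eta(R)-o(1). \tag{2.18}$$
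For every $\rho<R^2$ we have $a_h+b_h\ge\int g|V(y,\rho)|\,dy$. Average over $0<\rho<\varepsilon$, use $V\to U$ in $L^1$, and let $\varepsilon\to0$. This gives
$$\liminf_{h\to0}(a_h+b_h)\ge\int\chi|\kappa||J|\,dy. \tag{2.19}$$
Letting $R\to0$ and then $\chi\uparrow\mathbf 1_G$ completes the proof. ∎

Because the two bounds match, the first two terms in (2.18) must be small. The discrete solution thus places the wall in the first layer, with very little tilt.

**Corollary 2.4** *Let $I$ be a compact arc on which $\kappa<0$ and $J>0$. Let $\chi_0$ be smooth and supported in the interior of $I$, with $0\le\chi_0\le1$. Then $V=u_h-\varphi$ satisfies*
$$\int_{I\times(0,h)}W_{u_h}|n_{u_h}-e_2|^2dx=o(h),\qquad\liminf_{h\to0}\iint_{L_0}\chi_0|\kappa||V_\rho|\ge\int\chi_0|\kappa|J\,dy.$$

**Proof.** Given $\varepsilon>0$, choose $\chi=1$ on $I$ with $\int\chi|\kappa||J|\ge\Lambda-\varepsilon$. Then choose $R$ with $\eta(R)\le\varepsilon$. By (2.11) and (2.19), the first two terms on the right of (2.18) have upper limit at most $C\varepsilon$. On $I\times(0,h)$ we have $\tilde n=qe_2=e_2+O(h)$, which gives the first assertion. For the second, apply (2.19) with $\chi_0$ in place of $\chi$. The part outside $L_0$ is at most $b_h$. ∎

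For regular data, $\theta_0$ has a positive minimum. Lemma 2.1 and Theorems 2.2 and 2.3 therefore give the following classification.

**Corollary 2.5** *Exactly one of the following cases occurs.*

1. *The datum is regular, and $E_h=O(h^2)$.*
2. *The datum is critical, and $ch^{7/4}\le E_h\le Ch^{3/2}$.*
3. *The datum is unsolvable, and $E_h/h\to\Lambda/2>0$.*

*In all cases $4(f_h-f_{h/2})/h\to\Lambda$.*

**Remark 1.** The last quotient involves only computed functional values. It is affine conjugate in the sense of [5], and it tends to zero exactly when a solution exists.

## 3 Newton–Galerkin Detection of Nonexistence

We now turn to quantities observed during a multilevel computation: first the damping factors, then stopping criteria.

### 3.1 Damping factors

Write $F=f'$. The local energy norm at $v$ is given by
$$\|\phi\|_v^2=\langle F'(v)\phi,\phi\rangle=\int_\Omega W_v^{-1}\,|\Pi_v(\nabla\phi,0)|^2\,dx,$$
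where $\Pi_v$ is the orthogonal projection onto $n_v^\perp$. After level $h$ has been solved, the first Newton correction $\delta u_h\in X_{h/2}$ on the next level is defined by
$$\langle F'(u_h)\delta u_h,\phi\rangle=-\langle F(u_h),\phi\rangle\qquad(\phi\in X_{h/2}).$$
Its local energy is
$$\epsilon_h=\|\delta u_h\|_{u_h}^2=\max_{0\ne\phi\in X_{h/2}}\frac{\langle F(u_h),\phi\rangle^2}{\|\phi\|_{u_h}^2}. \tag{3.1}$$
Let $\lambda_h$ be the largest $\lambda\in[0,1]$ that passes the monotonicity test [5, (3.3)],
$$f(u_h+\lambda\,\delta u_h)\le f(u_h)-\frac\lambda6(\lambda+2)\,\epsilon_h. \tag{3.2}$$

**Theorem 3.1** *As $h\to0$, we have $\lambda_h\to1$ for regular data and $\lambda_h\to0$ for unsolvable data.*

**Proof.** In this proof, constants may depend on $\varphi$.

*Unsolvable data.* Since $\Lambda>0$, we may assume, after changing the sign of $\varphi$ if necessary, that there are $I$ and $\chi_0\not\equiv0$ as in Corollary 2.4. Write $v=u_h=\varphi+V$, $Q=I\times(0,h)$ and $\gamma=|n_v-e_2|$. Then
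$$\tau_h:=\int_Q(\gamma+h)^2\,W_v\,dx=o(h).$$
Let $\phi\in X_{h/2}$ equal $\chi_0V$ at the nodes on the line $\rho=h/2$, and vanish at all other nodes. For small $h$ it is supported in $\overline Q$.

Every triangle $T\subset L_0$ of level $h$ has a vertex on $\partial\Omega$. Hence $|V|\le ChW_v$ on $T$. Also $|V_y|\le C(1+|v_y|)\le C\gamma W_v$. Taking differences along the normal and tangential edges of the four children of $T$, we find
$$|\phi_\rho|\le CW_v,\qquad|\phi_y|\le C(\gamma+h)W_v.$$
Since $|\Pi_ve_2|\le\gamma$, it follows that
$$\|\phi\|_v^2\le C\tau_h. \tag{3.3}$$
Using $|n_{v,1}|\le\gamma$, $1-n_{v,2}=\gamma^2/2$ and $m_\rho=-\kappa$, we obtain
$$\langle F(v),\phi\rangle=\iint(n_{v,1}\phi_y+m\,n_{v,2}\phi_\rho)=\iint\kappa\phi+O(\tau_h).$$

To evaluate the last integral, let $h_y$ be the tangential mesh width. Consider a node of level $h$ on $\rho=h$, at which $V$ has the value $j$. Its normal edge contributes $jh_y$ to $\iint_{L_0}V_\rho$. Two edges join the node to the boundary. At both midpoints $V=j/2$, and the corresponding hat functions in $X_{h/2}$ have integral $hh_y/4$. Since $\iint|V_\rho|\le C$, summation gives
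$$\iint\kappa\phi=\frac h4\iint_{L_0}\kappa\chi_0V_\rho+O(h^2).$$
Where $V_\rho<0$ we have $\gamma\ge\sqrt2$, so the negative part of $V_\rho$ has integral $O(\tau_h)$ over $Q$. Corollary 2.4 now shows that $\langle F(v),\phi\rangle\le-ch$ for small $h$.

By (3.1) and (3.3), $\epsilon_h\ge ch^2/\tau_h$. No step can decrease $f$ by more than $E_h\le Ch$. Hence (3.2) implies
$$\lambda_h\le\frac{3E_h}{\epsilon_h}\le C\,\frac{\tau_h}h\to0.$$

*Regular data.* The integrand of (2.7) is at least $cW_{u_h}$ wherever $W_{u_h}\ge2\|W_u\|_\infty$. The values of $W_{u_h}$ on a single triangle are comparable, and $E_h\le Ch^2$. Thus $\|\nabla u_h\|_\infty\le C$, as in [12]. Both $u-u_h$ and $\delta u_h$ therefore satisfy linear Galerkin equations with uniformly elliptic, bounded coefficients.

Such equations are uniformly stable in $W_0^{1,p}$ for some $p>2$. Indeed, the Scott–Zhang projections are uniformly bounded, so the spaces $X_h$ with the $W_0^{1,p}$ norms form interpolation scales uniformly in $h$. Šneĭberg's theorem then extends invertibility from $p=2$ to nearby $p$. This argument is given for the Laplacian in [7, Section 3]; it uses only boundedness and coercivity of the form.

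We obtain $\|\nabla(u-u_h)\|_{L^p}\le Ch$. The Newton equation has the right-hand side $F(u)-F(u_h)$, so also $\|\nabla\delta u_h\|_{L^p}\le Ch$. The inverse inequality gives $\|\nabla\delta u_h\|_\infty\le Ch^{1-2/p}\to0$. By Taylor's formula,
$$f(u_h+\lambda\,\delta u_h)=f(u_h)-\Big(\lambda-\frac{\lambda^2}2+o(1)\Big)\epsilon_h.$$
Since $\lambda-\frac{\lambda^2}2-\frac\lambda6(\lambda+2)=\frac23\lambda(1-\lambda)$, every fixed $\lambda\in(0,1)$ passes (3.2) for small $h$. ∎

**Remark 2.** The collapse also occurs for the inexact corrections of [5], when they are computed at $u_h$. Suppose a Galerkin correction has relative error at most $\bar\delta$ with respect to the Newton correction in $H_0^1$. Its local energy is then at least $\epsilon_h/(1+\bar\delta^2)$, and the same estimate applies.

### 3.2 Finite solvability tests

A limit cannot be read off from finitely many levels. The uniformity of our constants, however, gives conclusions that are valid after finitely many levels. Consider the following tests.

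**(T+)** Some $v\in\varphi+X_h$ satisfies $f(v)<f_h+h$ and $h\|W_v\|_\infty^4<c_*$.

**(T−)** $f_h-f_{h/2}>C_*h^{3/2}$.

The first is a finite dimensional convex feasibility problem.

**Theorem 3.2** *There are $c_*,C_*>0$, depending only on $\Omega$, the coarse grid and $B$, with the following properties.*

1. *If (T+) holds on some level, the datum is regular. For regular data, (T+) holds whenever $h\le c\|W_u\|_\infty^{-4}$.*
2. *If (T−) holds on some level, the datum is unsolvable. For unsolvable data, (T−) holds for all sufficiently small $h$.*

*Refining until one test holds therefore never gives a wrong answer, and terminates exactly for noncritical data.*

**Proof.** If $\varphi$ is not regular, then $\theta(y_0,0)=0$ for some $y_0$. Let $v$ be admissible and put $M=\|W_v\|_\infty$. By Lemma 2.1, $\theta\le1/(2M)$ on the set $|y-y_0|+\sqrt\rho\le c/M$, which has area at least $cM^{-3}$. There $W_v|n_v-n|^2\ge1/(4M)$. Hence
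$$E(v)\ge cM^{-4}.$$
If $f(v)<f_h+h$, Theorem 2.3 gives $E(v)\le Ch$. So (T+) fails when $c_*$ is small enough.

For regular data, the interpolant of Theorem 2.2 satisfies $\|W_v\|_\infty\le C\|W_u\|_\infty$ and $E(v)\le Ch^{3/2}$. This proves the first assertion. The second follows from $f_h-f_{h/2}\le E_h$, (2.10) and Corollary 2.5. ∎

It remains to understand the critical data. They are rare, and a controlled perturbation moves them to either side.

**Theorem 3.3**

1. *Let $\psi\ge0$, $\psi\not\equiv0$, be smooth with compact support in $\{\kappa>0\}$. Every line $\{\varphi+s\psi:s\in\mathbb R\}$ contains at most two critical data. The critical set is closed and nowhere dense in $C^4(\partial\Omega)$, and each of its elements is a limit of unsolvable data.*
2. *There are $s_0>0$ and finitely many smooth functions $\psi_1,\dots,\psi_K$, depending only on $\Omega$ and $B$, with the following property. If $\varphi$ is solvable and $0<s\le s_0$, then one of the data $\varphi+s\psi_k$ has a solution with gradient at most $C/s$.*

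**Proof.** Note first that $n_1(y,0)=\varphi'(y)\theta_0(y)$ by (2.1). Thus $n(y,0)$ is close to $\pm e_2$ where $\theta_0$ is small.

1. Let $\varphi$ be critical, with $n(y_0,0)=e_2$. By (K1), $\psi$ vanishes near $y_0$. Suppose that $\varphi+s\psi$ has a solution $\tilde u$ for some $s>0$. The strong maximum principle gives $\tilde u>u$ in $\Omega$. Hence $\tilde u$ also rises vertically at $y_0$. In a common steep chart we have $\tilde w<w$ for $z>0$. Both functions solve the same equation, and both vanish together with their gradients at $(y_0,0)$. This contradicts Hopf's lemma.

Thus $\varphi+s\psi$ is unsolvable for all $s>0$. If $n(y_0,0)=-e_2$, the same holds for all $s<0$. Each line therefore contains at most one critical datum of each sign. Finally, (T+) and (T−) are open conditions on $\varphi$. By Theorem 3.2, the regular data and the unsolvable data form open sets.

2. We use the constants belonging to $B+1$. Fix a compact arc $I_0$ with $\kappa>0$. Choose $\eta>0$ so small that $\theta_0>2\eta$ on $I_0$, and that boundary points with $\theta_0\le2\eta$ have steep charts and satisfy $|n_2|\ge\frac12$. Put
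$$P_\pm=\{y:\ \theta_0(y)\le\eta,\ \pm n_2(y,0)>0\}.$$
By (2.1), the sets $P_+$, $P_-$ and $I_0$ have mutual distances at least $c$. Let the $\psi_k$ be all combinations of a fixed, sufficiently fine partition of unity with coefficients in $\{-1,0,1\}$. One of them, $\psi$, equals $1$, $-1$ and $0$ on neighborhoods of fixed size of $P_+$, $P_-$ and $I_0$, respectively.

Let $\tilde u$, $\tilde n$, $\tilde J$ now denote the quantities belonging to $\varphi+s\psi$. By (K1), $|\tilde u-u|\le s$. Take an admissible $v$ with $E(v)\le s$. Applying (2.7) to $v$ and to $v+s\psi$ in the two problems gives $\|\tilde n-n\|_{L^2}^2\le Cs$. Both fields are uniformly Hölder continuous, so $\|\tilde n-n\|_\infty\le\eta/2$ for $s\le s_0$.

Outside $P_\pm$ this gives $\tilde\theta_0\ge\eta/2$, and hence $\tilde J=0$. On $P_+$, the inequality $\tilde u\le u+s$ gives $\tilde J\le0$, while $\tilde n_2>0$ excludes $\tilde J<0$. The case of $P_-$ is symmetric. Thus the perturbed datum is solvable.

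The function $u+s-\tilde u$ takes values in $[0,2s]$ and equals $s$ on $I_0$. It solves a linear equation that is uniformly elliptic near $I_0$ and on compact subsets of $\Omega$. The boundary Hölder estimate and Harnack's inequality give $u+s-\tilde u\ge c_Rs$ on $\{\rho\ge R\}$.

Near a point of $P_+$, represent $u+s$ and $\tilde u$ in a common steep chart. Then $\tilde w-w\ge0$ solves a uniformly elliptic linear equation and vanishes on $z=0$. At a fixed positive value of $z$, both $w$ and $w_z$ are bounded below by (2.3). Hence $\tilde w-w\ge cs$ there. Harnack's inequality and Hopf's lemma give $\tilde w_z\ge w_z+cs\ge cs$ at the boundary point. Treating $P_-$ alike, we obtain $\tilde\theta_0\ge cs$ everywhere. Now (2.3) proves the gradient bound. ∎

Part 1 shows that the exception in Theorem 3.2 cannot be removed. A critical datum with $\|\varphi\|_{C^4}<B$ is solvable but has unsolvable data of the same class arbitrarily close to it. No procedure that knows $\varphi$ only to finite accuracy in $C^4$ can certify its solvability.

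Part 2 gives an approximate decision on a level that is known in advance.

**Corollary 3.4** *Let $0<s\le s_0$ and $h\le cs^4$. Apply (T+), with the constant for $B+1$, to the $K$ data $\varphi+s\psi_k$. If none passes, $\varphi$ is unsolvable. If one passes, a regular datum lies within $C^4$-distance $Cs$ of $\varphi$.*

**Proof.** Combine Theorem 3.3(2) with Theorem 3.2(1). ∎

This decision requires a bounded number of convex problems with $O(s^{-8})$ unknowns.

## 4 Illustrative Examples

**The annulus.** Let $\Omega=\{1<|x|<2\}$, with $\varphi=0$ on the inner circle and $\varphi=s\ge0$ on the outer circle. Put $s^*=\operatorname{arcosh}2$. The radial solutions are catenoids or constants, and all three cases occur.

- For $s<s^*$ the datum is regular. Thus $E_h=O(h^2)$ and $\lambda_h\to1$.
- For $s=s^*$ we have $u=\operatorname{arcosh}|x|$, and $\theta_0=0$ on the whole inner circle. The lower bound in the proof of Theorem 2.2 then applies to every triangle of the first layer there. Hence $E_h$ has the exact order $h^{3/2}$.
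- For $s>s^*$ the generalized solution is $\operatorname{arcosh}|x|+s-s^*$. Thus $E_h=\pi(s-s^*)h+o(h)$ and $\lambda_h\to0$.

**A single vertical tangent.** With the polar angle $\omega$, put $a(\omega)=(1-\cos\omega)/2$ and
$$\Omega=\{\cosh a(\omega)<|x|<2\}.$$
The solution $u=\operatorname{arcosh}|x|$ has the smooth boundary values $a(\omega)$ and $s^*$. On the inner boundary, $\theta_0=\tanh a(\omega)$ has exactly one zero, which is of second order. The integral in (2.10) is therefore $O(h^{-1/4})$, and $E_h$ has the exact order $h^{7/4}$.

Both exponents for critical data in Corollary 2.5 are thus attained.

## Conclusion

On smooth planar domains with $C^4$ data and uniformly refined boundary-fitted meshes, linear finite elements reveal whether the minimal surface problem has a solution. The convergence order of the discrete areas classifies every datum. Outside the nowhere dense critical set, the damping factor after refinement tends to zero exactly when no solution exists, and finitely many levels decide the question. In this setting, the signal observed in [5] is a theorem.

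We have not determined the damping factors for critical data, and we have not treated corners, adaptive meshes or higher dimensions. The constants of the finite tests rest on a compactness argument. They would have to be made explicit for use in computer-assisted proofs.
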